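# The Price of Missing Edges: Optimal Experiments under Non-Additive Interference on a Sampled Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how precisely one experiment can estimate a total treatment effect when the interference network is sampled and responses need not be additive. The directed network has $n$ units and in- and out-degrees at most $d$. Each arrow is recorded independently with known probability $q$. We optimize over all estimators and all designs, including designs that use the recorded graph.

If outcomes are arbitrary bounded functions of neighborhood treatments and $q$ is bounded away from zero, the minimax squared risk is, up to powers of $\log n$,
$$\min\Big\{1,\ \frac{d^2+d^{3/2}(1-q+1/q)^d}{n}\Big\}.$$
If outcomes have interactions of every order but unit coefficient mass, $q$ is bounded away from one, and $d\ge\log^3n$, the risk is, up to a factor of order $\log^2n$,
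$$\min\{1,d^2/n\}^{\omega(q)},\qquad \omega(q)=\frac2\pi\arcsin\frac{q}{2-q}.$$
In the second model, for $\log^3n\le d\le n^{1/2-\eta}$ with fixed $\eta>0$, uniform consistency is possible exactly when $q\log n\to\infty$. Both attaining designs deliberately discard some recorded arrows and then extrapolate to the complete network.

## 1 Introduction

This paper asks how much of an interference network must be recorded before an experiment can compare treating everyone with treating no one. The starting point is the manuscript [S], which answers the question for additive responses and independent fair-coin assignment. Its minimax risk is of order $\min\{1,d^2/n+d/(nq)\}$. Sampling is cheap there, because the contribution of a recorded arrow can be divided by $q$ to stand in for the missing ones. Other designs, non-additive responses, and sampling of interaction events are left open in [S].

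Without additivity, one unrecorded neighbor can change a unit's entire response, and the experimenter does not know which units have such a neighbor. Existing minimax theory for general neighborhood interference assumes that the graph is correct. We obtain the sampled-graph rate for two response classes, neither of which limits the order of interaction.

The first class assumes only bounded outcomes. For $q$ bounded away from zero, Theorem 1 gives the rate
$$\min\Big\{1,\frac{d^2+d^{3/2}(1-q+1/q)^d}{n}\Big\}$$
at every degree, up to powers of $\log n$. To interpret it, let $d$ be a power of $n$ below $\sqrt n$. Write $\lambda=(1-q)d$ for the expected number of missing arrows into a unit of full degree. The uncapped scale is then essentially $(d^2+d^{3/2}e^{2\lambda})/n$. Up to about $\frac14\log d$ missing arrows per unit do not change the order of the risk. Each further one multiplies the scale by $e^2$, and consistency ends near $\lambda=\frac12\log(n/d^{3/2})$.

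The second class keeps the coefficient-mass bound of [S] and drops additivity. Here retention changes the exponent. For $q$ bounded away from one and $d\ge\log^3n$, Theorem 2 gives the rate $\min\{1,d^2/n\}^{\omega(q)}$ up to a factor of order $\log^2n$. The exponent is about $0.22$ at $q=0.5$, $0.61$ at $q=0.9$, and $0.87$ at $q=0.99$. The upper bound also holds when interaction events are sampled, so that arrows have unknown and unequal inclusion probabilities.

Both attaining designs select focal units, delete a random part of each recorded neighborhood, and request a common treatment on what remains. Signed weights then undo the deliberate deletions and the unknown omissions together. The lower bounds use random graphs on which no design can target the unrecorded neighbors.

We next review related work, state the model and results, and discuss their meaning for edge collection. All proofs are in the appendices.

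## 2 Related work

The audit model and causal target come from [S]. Both response classes below contain its additive class, and our lower bounds range over every assignment mechanism.

The closest results on design optimization take the graph as given. Kandiros, Harshaw and Sävje [2026, Corollary 1.2] bound the risk under arbitrary neighborhood interference through the two-hop graph. At maximum degree $d$ their upper bound is $O(d^2/n)$, as for the conflict graph design of Kandiros et al. [2024]. Karwa and Airoldi [2026] treat correctly specified exposure mappings, and also show that designing without cluster memberships can cost a factor exponential in cluster size. We borrow from the conflict graph design the idea of sparse exposure requests with inverse-probability correction. We claim no novelty for the rate at $q=1$.

Work on imperfect graphs has mainly analyzed particular estimators. Li, Sussman and Kolaczyk [2021] correct for random edge errors under Bernoulli assignment and four exposure levels. Shankar et al. [2024] use supersets of the true neighborhoods, and Weinstein and Nevo [2023] use a list of graphs containing the true one. The preprint [PC] studies a balancing estimator on a randomly thinned graph after rescaling the adjacency matrix. To our knowledge, no earlier work gives a sampled-graph minimax rate for either class considered here.

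Several tools come from other areas. Alternating weights that invert random deletion go back to Goodman [1949] and Good and Toulmin [1956]. Adding measurement error in order to extrapolate it away is the idea of SIMEX [Cook and Stefanski, 1994]; here the added error changes the treatments actually assigned. Cortez, Eichhorn and Yu [2022] extrapolate low-order responses in the treated fraction across repeated rounds. Our use of duality and complex analysis for summable power series follows work on lossy population recovery [Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017]. The polynomial in Lemma 12(b) is the dual polynomial of Špalek [2008].

## 3 Population, causal target, and observation design

The population is $\{1,\dots,n\}$, with $n\ge4$ and $1\le d\le n-1$. Throughout,
$$\varepsilon=1-q,\qquad \lambda=\varepsilon d,\qquad D=d+1,\qquad L=\log n.$$
Logarithms are natural. Positive constants $c,C$ may change between lines.

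We identify a function $g$ on a binary cube with its multilinear polynomial, and write $\|g\|$ for the sum of the absolute coefficients. This norm is submultiplicative for pointwise products on the cube. It bounds $|g(y)|$ whenever all coordinates of $y$ lie in $[-1,1]$. For a power series in one variable, $\|\cdot\|$ again denotes the absolute coefficient sum.

**Definition 1 (Schedule and target).** A schedule consists of a simple directed graph $G$ and potential outcomes $Y_i:\{0,1\}^n\to\mathbb R$. All in- and out-degrees are at most $d$. Let $N_i$ be the in-neighbors of $i$ and $N_i^+=N_i\cup\{i\}$. The outcome $Y_i(z)$ depends only on the coordinates in $N_i^+$. For $a\in\{0,1\}$, write $Y_i(a)$ for the outcome when everyone receives $a$. The target is
$$\tau=\bar Y(1)-\bar Y(0),\qquad \bar Y(a)=\frac1n\sum_iY_i(a).$$

The overlaps $s_{ik}=|N_i^+\cap N_k^+|$ satisfy $\sum_ks_{ik}\le D^2$.

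**Definition 2 (Response classes).** The *bounded class* $\mathcal B$ requires $|Y_i(z)|\le1$ for all $i,z$. The *unit-mass class* $\mathcal M\subset\mathcal B$ requires $\|Y_i\|\le1$ for all $i$.

The class $\mathcal M$ is the model of Cortez-Rodriguez, Eichhorn and Yu [2023] with no limit on interaction order.

**Assumption 1 (Edge audit).** Each arrow is recorded independently with known probability $q\in(0,1]$. The recorded graph is $H$, with in-neighborhoods $H_i\subseteq N_i$.

**Definition 3 (Procedure and risk).** A procedure knows $n,d,q$ and uses an independent random seed $\Xi$. It chooses $Z=Z(H,\Xi)\in\{0,1\}^n$, observes $Y(Z)$, and reports $T=T(H,\Xi,Y(Z))$. Both maps are arbitrary measurable functions. For $\mathcal C\in\{\mathcal B,\mathcal M\}$,
$$R^{\mathcal C}(n,d,q)=\inf_{Z,T}\ \sup_{\text{schedules in }\mathcal C}\ \mathbb E(T-\tau)^2,$$
where the expectation is over the audit and the seed.

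Both risks are at most $4$ and are nondecreasing in $d$. They are nonincreasing in $q$, since a procedure can discard recorded arrows.

## 4 Minimax precision and attainable estimation

**Definition 4 (Risk scales).**
$$\Psi=(1-q+1/q)^d,\qquad \Phi=\frac{d^2+d^{3/2}\Psi}{n},\qquad \omega(q)=\frac2\pi\arcsin\frac q{2-q}.$$

The two attaining procedures share the next two ingredients.

**Definition 5 (Requests).** Fix $\rho_0,\rho_1\in(0,1]$. Each unit $i$ independently draws a uniform arm $a_i\in\{0,1\}$. Given its arm, it makes two independent draws. It becomes *active* with probability $\rho_{a_i}$, and it forms a *request* $S_i$ consisting of $i$ and a random subset of $H_i$. Let $\mathcal A_a$ be the set of active units in arm $a$, and let $K_a=\bigcup_{i\in\mathcal A_a}S_i$.

**Definition 6 (Overlap weight).** Fix $t_0,t_1\in[0,1]$ such that
$$4(1-t_a)D^2\rho_{1-a}\le1,\qquad a=0,1.\tag{1}$$
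For $i$ in arm $a$ and $y\in\{0,1\}^{N_i}$, with the convention $y_i=0$, set
$$\varphi_i(y)=\prod_{j\in N_i^+\cap K_{1-a}}\big(t_a+(1-t_a)y_j\big).$$
Let $\bar\varphi_i$ be its average over activations, with all arms and requests held fixed. Let $\psi_i$ be the multilinear polynomial equal to $\varphi_i/\bar\varphi_i$ on the cube.

Lemma 1 shows that the denominator is positive. A coordinate with $y_j=1$ drops out of both $\varphi_i$ and $\bar\varphi_i$. Hence $\psi_i(y)$ is observable whenever $y_j=1$ for all unrecorded neighbors.

**Definition 7 (Unbiased procedure).** Choose $p\in[1/2,1)$, with $p=1/2$ if $q<1/2$. Put $p_0=p$, $p_1=1-p$, and
$$\kappa_a=1+\frac{2\varepsilon p_a}q,\quad \gamma_a=\frac{\varepsilon}{q\kappa_a},\quad \rho_0=\frac1{1+8\varepsilon D^2},\quad\rho_1=\frac1{4D^2},\quad t_0=0,\quad t_1=(q-\varepsilon)_+ .$$
Then $\gamma_a<1$ and (1) holds. A unit in arm $a$ omits each recorded neighbor from its request independently with probability $\gamma_a$. Draw independent background treatments $U_j\sim\mathrm{Bernoulli}(p)$. Assign $Z_j=1$ on $K_1$, $Z_j=0$ on $K_0\setminus K_1$, and $Z_j=U_j$ elsewhere.

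For $i\in\mathcal A_a$, call $j\in N_i$ *opposed* if $a=1$ and $j\in K_0$. Let $V_{ij}=a$ if $j\in S_i$. For $j\notin S_i$, let $V_{ij}=0$ if $j$ is opposed and $V_{ij}=U_j$ otherwise. Define $v_{ij}$ and $y^i_j$ as follows.

| Case | $v_{ij}$ | $y^i_j$ |
|---|---|---|
| $j\notin H_i$ | $1$ | $1$ |
| $j\in H_i$, $V_{ij}\ne a$ | $-\kappa_a$ | $1$ |
| $j\in H_i$, $V_{ij}=a$, not opposed | $\kappa_a$ | $-\varepsilon(1-p_a)/(q+\varepsilon p_a)$ |
| $j\in H_i$, $V_{ij}=a$, opposed | $1/[q(1-\gamma_a)]$ | $0$ |

With $W_i=\psi_i(y^i)\prod_{j\in H_i}v_{ij}$, report
$$T=T_1-T_0,\qquad T_a=\frac2{n\rho_a}\sum_{i\in\mathcal A_a}W_iY_i(Z).\tag{2}$$

**Theorem 1 (Bounded responses).**

(i) For all $n,d,q$, the estimator in Definition 7 is unbiased for every schedule in $\mathcal B$. For a suitable $p=p(d,q)$ and a universal constant $C$,
$$\operatorname{Var}T\le C\,\frac{d^2+d^{3/2}(1+\lambda)^{1/2}\Psi}{n}.$$
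Consequently $R^{\mathcal B}(n,d,q)\le C\min\{1,L^{1/2}\Phi\}$.

(ii) For every $q_0\in(0,1]$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, $1\le d\le n-1$ and $q\in[q_0,1]$,
$$R^{\mathcal B}(n,d,q)\ge c\min\Big\{1,\ \frac{d^2}n+\frac{\Phi}{L^5}\Big\}.$$

The power $3/2$ comes from an asymmetry between the arms. Ignoring logarithms, at large degree one arm can have $n/d$ focal units if the other has only $n/d^2$. Correcting arm $a$ for unrecorded neighbors inflates its variance by about $e^{4\lambda p_a}$. The background treatment rate can favor the smaller arm, and balancing $de^{4\lambda p}$ against $d^2e^{4\lambda(1-p)}$ gives $d^{3/2}e^{2\lambda}$.

Under unit mass, a small bias removes the exponential dependence on degree.

**Definition 8 (Extrapolation procedure).** If $D^2>n$, report zero. Otherwise put $\delta=D/\sqrt n$ and
$$\rho_0=\frac1{4D^2},\qquad\rho_1=1,\qquad t_0=1,\qquad t_1=0.$$
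Each unit independently draws a pair $(x_i,w_i)$ with $x_i\in[1-q,1]$ such that
$$|w_i|\le\delta^{\omega(q)-1},\qquad \big|\mathbb E[w_ix_i^k]-\mathbf 1\{k=0\}\big|\le\delta^{\omega(q)}\quad(k=0,1,2,\dots).\tag{3}$$
Lemma 3 supplies such a law. Unit $i$ includes each recorded neighbor in its request independently with probability $(1-x_i)/q$. Assign $Z_j=0$ on $K_0$ and $Z_j=1$ elsewhere. Report (2) with $W_i=w_i\psi_i(y^i)$ and $y^i_j=\mathbf 1\{j\notin S_i\}$.

**Theorem 2 (Unit mass, all interaction orders).**

(i) For all $n,d,q$, the procedure in Definition 8 has worst-case risk over $\mathcal M$ at most $C\min\{1,d^2/n\}^{\omega(q)}$, with $C$ universal.

(ii) For every $q_1\in(0,1)$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, $L^3\le d\le n-1$ and $0<q\le q_1$,
$$R^{\mathcal M}(n,d,q)\ge cL^{-2}\min\{1,d^2/n\}^{\omega(q)}.$$

(iii) Fix $\eta>0$ and suppose that eventually $\log^3n\le d_n\le n^{1/2-\eta}$. Then $R^{\mathcal M}(n,d_n,q_n)\to0$ if and only if $q_n\log n\to\infty$.

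## 5 Edge collection and the known-graph benchmark

With the graph known, the risk over $\mathcal B$ has order $\min\{1,d^2/n\}$. Theorem 1 identifies how many omissions this benchmark tolerates.

**Corollary 1 (Tolerable omissions).** Fix $\eta\in(0,1/4)$.

(a) If $\lambda\le(\frac14-\eta)\log d$, then $R^{\mathcal B}\asymp\min\{1,d^2/n\}$, with constants depending only on $\eta$.

(b) If $d=n^{\alpha+o(1)}$ and $\lambda=(\beta+o(1))\log n$, with $0<\alpha<1/2$ and $\beta\ge0$, then
$$R^{\mathcal B}=n^{-(\min\{1-2\alpha,\ 1-3\alpha/2-2\beta\})_++o(1)}.$$

(c) For fixed $q\in(0,1)$, put $d_*=\log n/\log(1-q+1/q)$. Then $R^{\mathcal B}\to0$ if $d\le(1-\eta)d_*$, and $R^{\mathcal B}$ stays bounded away from zero if $d\ge(1+\eta)d_*$.

At degrees $d=n^\alpha$ with $0<\alpha<1/2$, the response model therefore determines what must be collected. Additive responses are estimable once $q\gg d/n$ [S]. Unit mass requires $q\gg1/\log n$. Boundedness alone requires $1-q=O(d^{-1}\log n)$.

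**Proposition 1 (Other collection mechanisms).**

(a) Suppose each arrow is represented by a fixed, unknown, positive number of events, each recorded independently with probability $q$. Modify Definition 8 so that unit $i$ keeps each recorded incoming event independently with probability $(1-x_i)/q$, and requests $j$ when an event from $j$ is kept. The bound in Theorem 2(i) still holds.

(b) The lower bound in Theorem 2(ii) holds even if the estimator receives the true graph after treatments have been assigned.

Thus, under the conditions of Theorem 2(ii), completing the network survey after the experiment cannot improve the exponent.

## 6 Limitations and future work

The bounds leave logarithmic gaps. The lower constant in Theorem 1 depends on $q_0$. The converse in Theorem 2 does not cover $d<\log^3n$ or $q\to1$. All rates are worst-case over graphs, and graphs whose missing arrows are predictable may be easier.

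The audit has known $q$, no false arrows, and independent errors across directed arrows. Sampling an undirected edge once would couple two neighborhoods and needs a separate argument. The weights $\psi_i$ are finite observable sums, but we give no efficient algorithm for them.

# Appendices

## A Observable estimation

Define the unobservable comparison score
$$\bar T_a=\frac2{n\rho_a}\sum_{i\in\mathcal A_a}\psi_i(0)Y_i(a).$$

**Lemma 1 (Comparison score).** Under (1), $\bar\varphi_i\ge3/4$ on the cube, $\|1/\bar\varphi_i\|\le2$, and $\|\psi_i\|\le2$. For every schedule in $\mathcal B$,
$$\mathbb E\bar T_a=\bar Y(a),\qquad \operatorname{Var}\bar T_a\le C(D^2+\rho_a^{-1})/n.$$

*Proof.* The polynomials $\varphi_i$ and $\bar\varphi_i$ have nonnegative coefficients summing to at most one. Averaging over activations gives $\mathbb E|N_i^+\cap K_{1-a}|\le D^2\rho_{1-a}$. Since $t^k\ge1-(1-t)k$, condition (1) gives $\bar\varphi_i(0)\ge3/4$. Hence $\|1-\bar\varphi_i\|\le1/2$, and the geometric series proves both norm bounds.

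Condition on arms and requests. Each $\psi_i(0)$ has mean one and depends only on activations in the other arm. The conditional mean of $\bar T_a$ is therefore $(2/n)\sum_{a_i=a}Y_i(a)$. This has mean $\bar Y(a)$ and variance at most $1/n$.

Apply the Efron–Stein inequality to the activation indicators $\xi_k$. Changing $\xi_k$ in arm $a$ changes $\bar T_a$ by at most $4/(n\rho_a)$. These variables contribute at most $16/(n\rho_a)$ in total.

Changing $\xi_k$ in the other arm changes $\psi_i(0)$ by at most $2u_{ik}$, where $u_{ik}=\min\{1,(1-t_a)s_{ik}\}$. Put $u=(1-t_a)D^2$, so that $\sum_iu_{ik}\le u$. The contribution of this $\xi_k$ is at most
$$\frac{16\rho_{1-a}}{n^2}\,\mathbb E\Big(\sum_{a_i=a}\frac{\xi_iu_{ik}}{\rho_a}\Big)^2\le\frac{16\rho_{1-a}}{n^2}\Big(u^2+\frac u{\rho_a}\Big)\le\frac4{n^2}\big(D^2+\rho_a^{-1}\big).$$
Summing over $k$ completes the proof. ∎

Let $\mathcal G_i$ be the sigma-field generated by all arms and activations, the audits and private draws of all units other than $i$, and any background treatments $U_j$ with $j\notin N_i$. The polynomial $\psi_i$ is $\mathcal G_i$-measurable.

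**Lemma 2 (Exact correction).** Put $Q(x)=\varepsilon+(q+2\varepsilon x)^2/q$. The estimator in Definition 7 is unbiased over $\mathcal B$, and
$$\operatorname{Var}T\le\frac Cn\Big[(1+\varepsilon D^2)Q(p)^d+D^2Q(1-p)^d\Big].$$

*Proof.* Fix $i\in\mathcal A_a$ and abbreviate $\kappa=\kappa_a$, $\gamma=\gamma_a$.

1. *One coordinate.* Condition on $\mathcal G_i$, which determines the opposed neighbors. We claim that for every $g(V,y)$ affine in $y$,
$$\mathbb E\big[v_{ij}\,g(V_{ij},y^i_j)\big]=g(a,0).\tag{4}$$
Set $x=1$ if $j$ is opposed, and $x=p_a$ otherwise. The first row of the table contributes $\varepsilon(1-x)g(a,1)+\varepsilon x\,g(1-a,1)$. The second has probability $q\gamma x$ and contributes $-\varepsilon x\,g(1-a,1)$.

   If $j$ is opposed, these two terms cancel and the fourth row contributes $g(a,0)$. Otherwise, the probability of the third row times its weight is $q(1-\gamma x)\kappa=q+\varepsilon x$. By affinity, that row contributes $g(a,0)-\varepsilon(1-x)g(a,1)$. This proves (4).

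2. *Unbiasedness.* Given $\mathcal G_i$, the treatment $Z_i$ is fixed, and each $Z_j$ with $j\in N_i$ is a function of $V_{ij}$. The triples $(v_{ij},V_{ij},y^i_j)$ are independent across $j$. Applying (4) successively sets $y^i=0$ and every $V_{ij}=a$.

   For $a=1$, the resulting outcome is $Y_i(1)$. For $a=0$ it is $Y_i(0)$ unless $K_1$ meets $N_i^+$, in which case $\psi_i(0)=0$. Thus
$$\zeta_i:=W_iY_i(Z)-\psi_i(0)Y_i(a)\quad\text{satisfies}\quad\mathbb E[\zeta_i\mid\mathcal G_i]=0.$$
Lemma 1 now gives unbiasedness.

3. *Weight bound.* Since $\gamma<1$, we have $y^i\in[-1,1]^{N_i}$. For $a=0$ this gives $|W_i|\le2\kappa^{|H_i|}$ directly.

   For $a=1$, the variables of $\varphi_i$ are the opposed coordinates, where $y^i$ is binary. Hence $\psi_i(y^i)=\varphi_i(y^i)\cdot(1/\bar\varphi_i)(y^i)$, with the last factor extended multilinearly. Each fourth-row weight is accompanied by a factor $t_1$ from $\varphi_i$, and
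$$\frac{t_1}{q(1-\gamma)}=\frac{t_1\kappa}{q\kappa-\varepsilon}\le\kappa.$$
So in both arms $|W_i|\le2\kappa^{|H_i|}$ and $|\zeta_i|\le4\kappa^{|H_i|}$.

4. *Variance.* Condition on arms and activations. Since $\varepsilon+q\kappa^2=Q(p_a)$, we have $\mathbb E\zeta_i^2\le16Q(p_a)^d$.

   Take $k\in\mathcal A_a\setminus\{i\}$ and let $E=\{N_i^+\cap N_k^+\subseteq S_i\}$. On $E$, neither the request of $k$ nor the background treatments in $N_k$ affect $\zeta_i$. Thus $\zeta_i\mathbf 1_E$ is $\mathcal G_k$-measurable and orthogonal to $\zeta_k$. For $j\in N_i$,
$$\mathbb E\big[\kappa^{|H_i|}\mathbf 1\{j\notin S_i\}\big]=(\varepsilon+q\gamma\kappa)(\varepsilon+q\kappa)^{|N_i|-1}\le2\varepsilon(\varepsilon+q\kappa)^d.$$
Use a union bound for $E^c$, independence of $(H_i,S_i)$ and $H_k$, and $(\varepsilon+q\kappa)^2\le Q(p_a)$. These give $|\mathbb E\zeta_i\zeta_k|\le32\varepsilon s_{ik}Q(p_a)^d$. Averaging over arms and activations,
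$$\mathbb E(T_a-\bar T_a)^2\le C(\rho_a^{-1}+\varepsilon D^2)Q(p_a)^d/n.$$
Combine this with Lemma 1 and $Q\ge1$. ∎

**Lemma 3 (Extrapolation weights).** For $q,\delta\in(0,1]$, there is a law of $(x,w)$ on $[1-q,1]\times\mathbb R$ satisfying (3).

*Proof.* For $q=1$, take $(x,w)=(0,1)$. Otherwise put $I=[1-q,1]$, $\omega=\omega(q)$, and
$$v_q(z)=\frac q{2-q}\,\frac{1+z}{1-z}.\tag{5}$$
This maps the unit disc onto the right half-plane and $[1-q,1)$ onto $[1,\infty)$. Hence $u=(2/\pi)\operatorname{Re}\arcsin v_q$ is bounded and harmonic on the slit disc. It tends to $1$ on the slit and to $0$ on the circle away from $1$. Also $u(0)=\omega$.

Let $f$ be a nonzero real polynomial. The function $\log|f|-u\log\max_I|f|-(1-u)\log\|f\|$ is subharmonic and bounded above. Its boundary upper limits are nonpositive except possibly at $1$. The extended maximum principle gives the two-constants inequality, and hence
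$$|f(0)|\le\big(\max_I|f|\big)^\omega\|f\|^{1-\omega}\le\delta^{\omega-1}\max_I|f|+\delta^\omega\|f\|.$$
Embed the polynomials diagonally in $C(I)\oplus\ell^1$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $I$ such that
$$|\nu|(I)\le\delta^{\omega-1},\qquad\Big|f(0)-\int f\,d\nu\Big|\le\delta^\omega\|f\|\quad\text{for all polynomials }f.$$
Draw $x$ from $|\nu|/|\nu|(I)$ and take $w=|\nu|(I)\,\frac{d\nu}{d|\nu|}(x)$. If $\nu=0$, take $w=0$. ∎

**Lemma 4 (Extrapolation risk).** If $D^2\le n$, the procedure in Definition 8 has risk at most $C\delta^{2\omega(q)}$ over $\mathcal M$.

*Proof.* Write $\omega=\omega(q)$. Given $x_i$, the variables $y^i_j$, $j\in N_i$, are independent $\mathrm{Bernoulli}(x_i)$. Each nonconstant monomial therefore has conditional mean $x_i^k$ for some $k\ge1$. By (3), every polynomial $P$ satisfies
$$\big|\mathbb E[w_iP(y^i)]-P(0)\big|\le\delta^\omega\|P\|.\tag{6}$$

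Fix $i\in\mathcal A_a$ and condition on $\mathcal G_i$. We claim that $\psi_i(y^i)Y_i(Z)=P(y^i)$ for a polynomial with $\|P\|\le2$ and $P(0)=\psi_i(0)Y_i(a)$.

- If $a=0$, then $\psi_i=1$ and $Z_i=0$. Each $Z_j$, $j\in N_i$, is either identically zero or equal to $y^i_j$. These substitutions do not increase the mass of $Y_i$.
- If $a=1$, then $Y_i(Z)$ is fixed. It equals $Y_i(1)$ whenever $\psi_i(0)\ne0$.

By (6), $\mathbb E[W_iY_i(Z)\mid\mathcal G_i]$ is within $2\delta^\omega$ of $\psi_i(0)Y_i(a)$. Since $\mathbb E(2|\mathcal A_a|/(n\rho_a))^2\le1+2/(n\rho_a)\le9$, these errors contribute at most $C\delta^{2\omega}$.

The residuals $W_iY_i(Z)-\mathbb E[W_iY_i(Z)\mid\mathcal G_i]$ are bounded by $4\delta^{\omega-1}$. If $s_{ik}=0$, the residual of $i$ is $\mathcal G_k$-measurable and thus orthogonal to that of $k$. The residuals therefore contribute at most
$$C\delta^{2\omega-2}(\rho_a^{-1}+D^2)/n\le C\delta^{2\omega}.$$
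Lemma 1 adds at most $C\delta^2\le C\delta^{2\omega}$. ∎

## B Testing reductions and random graphs

In the remaining appendices, "with high probability" means with probability $1-o(1)$, uniformly over the stated parameter ranges. We use the Chernoff bounds for a binomial variable $X$ with mean $\mu$:
$$\mathbb P(X\ge2\mu+t)\le e^{-t},\qquad\mathbb P(X\le\mu/2-t)\le e^{-t}.\tag{7}$$
We also use that the squared total variation between product laws is at most the sum of the coordinatewise quantities $\int(\sqrt{dP}-\sqrt{dP'})^2$, which we call squared Hellinger distances.

**Lemma 5 (Known graph).** For all $n,d,q$, we have $R^{\mathcal B}\ge c\min\{1,d^2/n\}$ with $c$ universal.

*Proof.* Let $s=\min\{\lfloor d/2\rfloor+1,\lfloor\sqrt n\rfloor\}$. Form $\lfloor n/s^2\rfloor$ disjoint $s\times s$ grids, and let $N_i^+$ consist of the row and column of $i$. Give each grid two independent uniform signs $\sigma_0,\sigma_1$. Set $Y_i(z)=\sigma_a$ if $z\equiv a$ on $N_i^+$, and zero otherwise. Leftover units have zero outcomes.

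Any two closed neighborhoods in a grid intersect, so each assignment reveals at most one of its signs. The posterior variance of $\tau$ is at least $\lfloor n/s^2\rfloor(s^2/n)^2\ge s^2/(2n)$. ∎

Call a schedule *admissible* if it belongs to the class under study. Extend procedures arbitrarily to recorded graphs that violate the degree bounds.

**Lemma 6 (Two priors).** Draw a random schedule together with a uniform sign $\sigma$ independent of $G$. Fix a design, and let $\mathcal S$ be either $(H,\Xi)$ or $(G,H,\Xi)$. Suppose that:

- on an $\mathcal S$-measurable event of probability at least $\alpha$, the laws of $Y(Z)$ given $\mathcal S$ and $\sigma=\pm1$ have total variation at most $1/2$;
- with probability at least $1-\alpha/8$, the schedule is admissible and $\sigma\tau\ge\tau_0\ge0$.

Then every estimator based on $(\mathcal S,Y(Z))$ has average risk at least $\alpha\tau_0^2/8$ under the prior conditioned on admissibility.

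*Proof.* The sign is independent of $\mathcal S$, so the first condition gives $\mathbb P(\sigma T\le0)\ge\alpha/4$. With probability at least $\alpha/8$, the schedule is then admissible and $|T-\tau|\ge\tau_0$. ∎

Put $m=\lfloor n/2\rfloor$. The random graph $\mathbb G(\theta)$ has $m$ sources and $m$ other units as recipients. Each source-to-recipient arrow is present independently with probability $\theta$.

If $G\sim\mathbb G(\theta)$, then $H\sim\mathbb G(q\theta)$. Given $(H,\Xi)$, each unrecorded source–recipient pair is an arrow independently with probability
$$\theta'=\frac{\theta\varepsilon}{1-\theta q}\in[\theta\varepsilon,\theta].\tag{8}$$

**Lemma 7 (Random graph properties).** Let $L^3/2\le\Delta\le n^{2/3}$. With high probability, $\mathbb G(\Delta/m)$ has the following properties.

(a) All source and recipient degrees lie in $[\Delta/2,2\Delta]$.

(b) For all recipient sets $I$ and source sets $J$, the number $e(I,J)$ of arrows between them satisfies
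$$\frac{\Delta|I||J|}{2m}-3L(|I|+|J|)\le e(I,J)\le\frac{2\Delta|I||J|}m+3L(|I|+|J|).$$

(c) For any two disjoint recipient sets of size $s=\lceil100L^2m/\Delta^2\rceil$, more than $2L^2s$ sources are adjacent to both.

*Proof.* Part (a) follows from the usual Chernoff bound. For (b), at most $n^k$ pairs have $|I|+|J|=k$. By (7), each fails with probability at most $2n^{-3k}$.

For (c), we have $s\Delta/m\le1$ for large $n$. A source is therefore adjacent to a given $s$-set with probability at least $s\Delta/(2m)$. The number adjacent to both sets is binomial with mean at least $s^2\Delta^2/(4m)\ge25L^2s$. Apply (7) with $t=6Ls$ and take a union over at most $n^{2s}$ pairs. ∎

## C Hidden parities and bounded responses

We use priors with $m$ sources and at least $c_0n$ recipients, with arrows only from sources to recipients. Each recipient has a type $\chi_i\in\{0,1\}$ with $\mathbb P(\chi_i=1)\ge1/2$. The pairs $(N_i,\chi_i)$ are independent across recipients, and the degree bounds hold with high probability. For $a\in\{0,1\}$ and $r\in[0,1]$, define
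$$f_i(z)=\chi_i\,\mathbf 1\{z_i=a\}\,(-r)^{|\{j\in N_i:\,z_j\ne a\}|},\qquad\mu_i=\mathbb E[f_i(Z)\mid H,\Xi],$$
with $0^0=1$. In this appendix, $p_a$ denotes the fraction of sources with $Z_j\ne a$. Thus $p_0+p_1=1$.

**Lemma 8 (Binary responses).** Fix such a graph prior and a pair $(a,r)$. Suppose that, under a given design, $\sum_i\mu_i^2\le B$ with probability at least a fixed $\alpha>0$. For large $n$, every estimator has average risk at least $c\min\{1,1/B\}$ under a prior on $\mathcal B$ determined by the graph prior and $(a,r,B)$. Here $c$ depends only on $c_0$ and $\alpha$.

*Proof.* We may assume $B\le n$. Put $h=\min\{1,(8B)^{-1/2}\}$. Draw independent $b_i\sim\mathrm{Uniform}[-1,1]$, and give the recipients outcomes
$$Y_i(z)=(2a-1)\operatorname{sgn}\big(\sigma hf_i(z)-b_i\big).$$
All other outcomes are zero.

Given $(H,\Xi,\sigma)$, the recipient outcomes are independent signs with means $(2a-1)\sigma h\mu_i$. The squared Hellinger distance between sign variables with means $\pm u$ is $2(1-\sqrt{1-u^2})\le2u^2$. On the stated event, total variation is therefore at most $\sqrt{2h^2B}\le1/2$.

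Over recipients, the variables $\sigma(Y_i(1)-Y_i(0))/2$ are independent Bernoulli with means at least $h/4$. Since $nh\ge\sqrt{n/8}$, we have $\sigma\tau\ge c_0h/4$ with high probability. Apply Lemma 6. ∎

**Lemma 9 (Large degrees).** If $n$ is large, $L^3\le d\le n^{2/3}$ and $\lambda\le L$, then $R^{\mathcal B}\ge c\min\{1,\Phi/L^3\}$.

*Proof.*

1. *Prior.* Here $\varepsilon\le L^{-2}$ and $\varepsilon^2d\le1/L$, so
$$\Psi=(1+2\varepsilon+\varepsilon^2/q)^d\le Ce^{2\lambda}.$$
Take $G\sim\mathbb G(\theta)$ with $\theta=(1-3/L)d/m$. Take all $\chi_i=1$ and $r=1-1/L$. By Bernstein's inequality, a given degree exceeds $d$ with probability at most $\exp(-9d/(2L^2))\le n^{-4}$.

   The recorded mean degree $\Delta=qm\theta$ lies in $[d/2,d]$. Work on the event that $H$ has the properties in Lemma 7.

2. *Information in one arm.* Let $k_i^a=|\{j\in H_i:Z_j\ne a\}|$, which is at most $2d$. By (8),
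$$|\mu_i|\le r^{k_i^a}\big(1-(1+r)\theta'\big)^{mp_a-k_i^a}\le Cr^{k_i^a}e^{-2\lambda p_a}.$$
The last step uses $(1+r)\theta\varepsilon m\ge2\lambda-7$ and $4\theta\lambda\le1$.

   Let $I_a$ be the set of recipients with $k_i^a\le L^2$, and let $M_a=|I_a|$. Outside $I_a$ we have $r^{2k_i^a}\le n^{-2}$. Writing $B_a$ for $\sum_i\mu_i^2$ with arm $a$,
$$B_a\le C(M_a+1/n)e^{-4\lambda p_a}.\tag{9}$$

3. *Both treatments are common.* Suppose $p_0,p_1\ge16L^2/\Delta$. Let $J_a$ be the set of sources with $Z_j\ne a$. Since $e(I_a,J_a)\le L^2M_a$, Lemma 7(b) gives
$$\Delta M_ap_a/2\le4L^2M_a+3Lmp_a.$$
Hence $M_a\le12Lm/\Delta$ for both arms.

   The sets $I_0,I_1$ are disjoint, because $|H_i|>2L^2$. If both contained $s$ recipients, each source adjacent to both $s$-subsets would disagree with one of the two arms. Those subsets have at most $2L^2s$ disagreements in total, contradicting Lemma 7(c). So $\min_aM_a\le100L^2m/\Delta^2$. By (9),
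$$\min_aB_a\le CL^2n/d^2,\qquad\min_aB_a\le\sqrt{B_0B_1}\le CL^{3/2}nd^{-3/2}e^{-2\lambda}.$$

4. *One treatment is rare.* Suppose $p_a<16L^2/\Delta$. Every member of $I_{1-a}$ has at least $\Delta/3$ recorded neighbors in $J_a$. Lemma 7(b) gives
$$\Delta M_{1-a}/3\le35L^2M_{1-a}+48L^3m/\Delta.$$
Hence $M_{1-a}\le CL^3n/d^2$. Since $p_{1-a}\ge1/2$, (9) gives $B_{1-a}\le CL^3nd^{-2}e^{-2\lambda}$.

In both cases $\min_aB_a\le CL^3/\Phi$. For each design, some fixed arm therefore satisfies this bound with probability at least $1/3$. Apply Lemma 8. ∎

**Lemma 10 (Small degrees).** If $q\ge q_0$, $d\le L^3$ and $n$ is large, then $R^{\mathcal B}\ge c\min\{1,\Psi/n\}$. The constants depend only on $q_0$.

*Proof.* Put $\Lambda=1+\log(1+1/q_0)$. In the first three steps, suppose $d\ge L/\Lambda$.

1. *Prior.* Use $\lfloor me^{-1-2\Lambda}\rfloor$ recipients with independent uniform types. Type zero has in-degree $d$. Type one has in-degree $\mathrm{Binomial}(d,\theta)$, where $\theta=1/(1+q\varepsilon)$. Given its size, $N_i$ is a uniform subset of the sources. A given source has out-degree above $d$ with probability at most $e^{-2\Lambda d}\le n^{-2}$.

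2. *Posterior signal.* Put $\beta_k=\binom dkq^k\varepsilon^{d-k}$. Type zero ensures that $P_k:=\mathbb P(|H_i|=k)\ge\beta_k/2$.

   Let $g=1-(1+r)p_a$. Given $H_i$, type one, and exactly $\ell$ unrecorded neighbors, the contribution of those neighbors to $f_i(Z)$ has mean within $2d^2/m$ of $g^\ell$. Indeed, $\ell$ independent uniform sources contain a repeat or meet $H_i$ with probability at most $d^2/m$. Since $1-\theta=\theta q\varepsilon$,
$$\sum_\ell\mathbb P\big(\chi_i=1,\,|H_i|=k,\,|N_i\setminus H_i|=\ell\big)\,g^\ell=\tfrac12\binom dk(\theta q)^k(1-\theta+\theta\varepsilon g)^{d-k}=\tfrac12\beta_k\theta^d(q+g)^{d-k}.$$
If $-2q\le g\le0$, it follows that
$$|\mu_i|\le u_{|H_i|}+2d^2/m,\qquad u_k=\frac{\beta_k\theta^dq^{d-k}}{2P_k}\quad(P_k>0).$$
The variable $u_{|H_i|}$ does not depend on the design, and
$$\mathbb Eu_{|H_i|}^2\le\theta^{2d}\sum_k\beta_kq^{2(d-k)}=\theta^{2d}(q+\varepsilon q^2)^d=(\theta q)^d=1/\Psi.$$

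3. *Arbitrary designs.* Let $r$ range over a fixed grid in $[0,1]$ that contains both endpoints and has spacing at most $q_0$. Let $J$ be the number of pairs $(a,r)$.

   Every assignment has an arm with $p_a\ge1/2$. The first grid point at or above $1/p_a-1$ then gives $-q_0\le g\le0$. For each design, some fixed pair has this property with probability at least $1/J$. By Markov's inequality, for that pair and with probability at least $1/(2J)$,
$$\sum_i\mu_i^2\le4Jn/\Psi+8nd^4/m^2\le C(1+n/\Psi).$$
Mix uniformly over the $J$ priors of Lemma 8. This single prior has average risk at least $c\min\{1,\Psi/n\}$ against every procedure.

4. *Smaller degrees.* Suppose $d<L/\Lambda$. Bounded $d$ is covered by Lemma 5, so take $d$ larger than a suitable constant. Put $n_1=\lfloor e^{\Lambda d}\rfloor\le n$. Steps 1–3 apply at population size $n_1$, and $\Psi\le n_1$.

   Place independent copies of that prior on $\lfloor n/n_1\rfloor$ disjoint blocks, with zero outcomes elsewhere. Given $(H,\Xi)$, the assignment is fixed and the blocks are independent. They remain independent after conditioning on their outcomes. Each block effect has expected posterior variance at least $c\Psi/n_1$, because a procedure for one block can simulate all other blocks with its seed. The Bayes risk is thus at least
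$$\lfloor n/n_1\rfloor\,(n_1/n)^2\,c\Psi/n_1\ge c\Psi/(2n).\qquad∎$$

## D Hidden power series and unit-mass responses

**Lemma 11 (Reduction to one variable).** Let $q\le q_1<1$, let $L^3\le d\le\sqrt n$, and let $n$ be large. There are $c,c_1\in(0,1]$, depending only on $q_1$, with the following property. If a real power series $F$ satisfies $\|F\|\le1$ and
$$|F(x)|\le\frac{c_1d}{L\sqrt n}\,(1-x)\qquad\text{for }1-q-3/L\le x\le1,\tag{10}$$
then $R^{\mathcal M}\ge cF(0)^2$. This holds even if $G$ is disclosed after assignment.

*Proof.* Assume $F(0)\ge0$. Take $G\sim\mathbb G(\theta)$ with $\theta=d/(2m)$. With high probability it has the properties in Lemma 7, and in particular its degrees lie in $[d/4,d]$. Only recipients will have nonzero outcomes. Let $J$ be the set of untreated sources, and put
$$j_0=d+\frac{2L}{\theta\varepsilon}\le\frac{CLn}d.$$
We apply Lemma 6 with $\mathcal S=(G,H,\Xi)$, according to which of two cases the design satisfies.

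1. *Suppose $\mathbb P(|J|\ge j_0)\ge1/2$.* When $|J|\ge j_0$ and $|H_i|\le d$, (8) shows that recipient $i$ has no unrecorded neighbor in $J$ with conditional probability at most $n^{-2}$. Set $Y_i(z)=\sigma\prod_{j\in N_i}z_j$. All observed outcomes vanish with probability at least $1/3$, while $\sigma\tau=m/n$ with high probability. The risk is at least a constant.

2. *Suppose $\mathbb P(|J|<j_0)\ge1/2$.* Let $u_i(z)$ be the untreated fraction of $N_i$, taken to be zero if $N_i$ is empty. We claim that, with probability at least $1/3$,
$$\max_iu_i(Z)\le q+3/L,\qquad\sum_iu_i(Z)^2\le CL^2n/d^2.\tag{11}$$

   Work on $\{|J|<j_0\}$, discarding events of probability $o(1)$. Hoeffding's inequality gives $|H_i|\le q|N_i|+\sqrt{L|N_i|}$ for all $i$. By (7), (8) and $\theta j_0\le CL$, each recipient has at most $CL$ unrecorded neighbors in $J$. Hence $u_i(Z)\le q+2\sqrt{L/d}+CL/d\le q+3/L$.

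   Next, arrange the counts $|N_i\cap J|$ in decreasing order $e_1\ge e_2\ge\cdots$. Applying Lemma 7(b) to the first $k$ recipients, and using $e_k\le d$, gives
$$e_k\le CL+\min\{d,\,3L|J|/k\}.$$
Since $\sum_k\min\{d,A/k\}^2\le2dA$, we obtain $\sum_ke_k^2\le CL^2n+CdL|J|\le CL^2n$. This proves (11).

   As in [S], draw independent baselines $b_i$ with density $4\cos^2(2\pi x)$ on $[-1/4,1/4]$. The square root of this density has a weak derivative of $L^2$ norm $2\pi$. A shift by $t$ therefore has squared Hellinger distance at most $4\pi^2t^2$. Set
$$Y_i(z)=b_i-\tfrac\sigma2F\big(1-u_i(z)\big).$$
The treated fraction $1-u_i$ has mass one, so $\|Y_i\|\le3/4$. Condition (10) forces $F(1)=0$, so $\sigma\tau=mF(0)/(2n)$ with high probability. On the event (11), total variation is at most
$$2\pi\Big(\sum_iF\big(1-u_i(Z)\big)^2\Big)^{1/2}\le Cc_1.$$
Choose $c_1$ so that this is at most $1/2$. ∎

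**Lemma 12 (Functions that are small near one).**

(a) For $q'\in(0,1)$ and $\delta\in(0,1]$, there is an analytic function $g$ on the unit disc with real Taylor coefficients such that $|g|\le1$, $|g|\le2\delta$ on $[1-q',1)$, and $g(0)\ge\delta^{\omega(q')}$.

(b) There is a universal $C_0$ such that, for every $k\ge1$, some real polynomial $P$ satisfies $P(0)=1$, $\|P\|\le C_0$, and $|P(e^{-u})|\le(ku)^k$ for $0\le u\le1$.

*Proof.* (a) With $A=\log(1/\delta)$ and $v_{q'}$ from (5), put
$$g(z)=\frac{\cosh\big((2A/\pi)\arccos v_{q'}(z)\big)}{\cosh A}.$$
The two boundary values of $\arccos$ on $(1,\infty)$ are purely imaginary and opposite. Since $\cosh$ is even, $g$ extends continuously, and hence analytically, across the slit. It is real on $(-1,1)$, and on the slit $|g|\le1/\cosh A\le2\delta$.

In the right half-plane, $0\le\operatorname{Re}\arccos\le\pi/2$, which gives $|g|\le1$. Finally,
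$$g(0)=\frac{\cosh(A-A\omega(q'))}{\cosh A}\ge e^{-A\omega(q')}.$$

(b) Take the divided difference of $t\mapsto x^t$ at the $k+2$ nodes $0,2,1^2,2^2,\dots,k^2$. This polynomial in $x$ has constant coefficient $\pm1/(2k!^2)$. Divide by that coefficient to obtain $P$. The absolute coefficients of $x^{j^2}$ and $x^2$ are, respectively,
$$\frac{4k!^2}{(k-j)!\,(k+j)!\,|j^2-2|}\le\frac4{|j^2-2|}\qquad\text{and}\qquad\prod_{j=1}^k\frac{j^2}{|j^2-2|}.$$
Their total is bounded uniformly in $k$. The mean value theorem for divided differences gives $|P(e^{-u})|\le2k!^2u^{k+1}/(k+1)!\le(ku)^k$. ∎

## E Proofs of the main results

*Proof of Theorem 1.*

1. *Upper bound.* Lemma 2 gives unbiasedness. Note that $Q(0)=1$ and $Q(1/2)^d=\Psi$. If $q<1/2$, then $p=1/2$ gives variance at most $Cd^2\Psi/n$. This suffices because $\lambda>d/2$.

   Suppose $q\ge1/2$. The function $u\mapsto\log(\varepsilon q+u^2)$ is concave for $u\ge q$, since there $u^2\ge\varepsilon q$. Thus $Q$ is log-concave on $[0,1]$, and $Q(p)Q(1-p)\le Q(1/2)^2$. Put
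$$A_0(p)=(1+\varepsilon D^2)Q(p)^d,\qquad A_1(p)=D^2Q(1-p)^d.$$
We have $A_0(1/2)\le A_1(1/2)$. If $A_0(1)\le A_1(1)=D^2$, choose $p$ close enough to one that $A_0+A_1\le3D^2$. Otherwise choose $p\in[1/2,1)$ with
$$A_0=A_1=\sqrt{A_0A_1}\le D(1+\varepsilon D^2)^{1/2}\Psi\le Cd^{3/2}(1+\lambda)^{1/2}\Psi.$$
Lemma 2 gives the variance bound.

   Since $\Psi\ge(1+2\varepsilon)^d\ge e^\lambda$, the inequality $\Phi\le1$ implies $\lambda\le L$. Together with $R^{\mathcal B}\le4$, this proves (i).

2. *Lower bound.* Lemma 5 gives the term $d^2/n$ and settles $d>n^{2/3}$. If $d\le L^3$, then $\Phi/L^5\le(d^2+\Psi)/n$, so Lemmas 5 and 10 suffice.

   For $L^3\le d\le n^{2/3}$ and $\lambda\le L$, use Lemma 9. If $\lambda>L$, increase $q$ until $\lambda=L$, which cannot increase the risk. At that retention probability, $\Phi\ge d^{3/2}e^L/n\ge L^3$, so Lemma 9 gives a constant lower bound. ∎

*Proof of Theorem 2.*

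1. Part (i) follows from Lemma 4 and $D\le2d$. When $D^2>n$, reporting zero has bounded risk.

2. For (ii), monotonicity in $d$ lets us assume $d\le\sqrt n$. Apply Lemma 12(a) with $q'=q+4/L$ and $\delta=c_1d/\sqrt{nL}$. With $r=1-1/L$, set
$$F(x)=\frac{(1-x)\,g(rx)}{2\sqrt L}.$$
Parseval's identity and Cauchy–Schwarz give $\|g(r\,\cdot)\|\le(1-r^2)^{-1/2}\le\sqrt L$, so $\|F\|\le1$. For $x\in[1-q-3/L,1]$ we have $rx\in[1-q',1)$, which verifies (10). Lemma 11 yields
$$R^{\mathcal M}\ge c\,\delta^{2\omega(q')}/L.$$
For large $n$, $\delta\ge1/n$. Also $\omega(q')\le\omega(q)+C/L$, because $\omega$ is Lipschitz on $[0,(1+q_1)/2]$. Therefore
$$R^{\mathcal M}\ge c\,\delta^{2\omega(q)}/L\ge cL^{-2}(d^2/n)^{\omega(q)}.$$

3. For sufficiency in (iii), use $\omega(q)\ge q/\pi$. Part (i) gives $R^{\mathcal M}\le C\exp(-2\eta q_nL/\pi)$.

   For necessity, suppose $q_nL\le A$ along a subsequence. For large $n$, every $x$ in the interval of (10) equals $e^{-u}$ with $0\le u\le u_0:=2(A+3)/L$. Apply Lemma 12(b) with $k=\lfloor1/(eu_0)\rfloor$, so that $|P|\le e^{-k}$ on this interval. Choose an integer $\ell$, depending only on $A$, with $k\ell\ge L$ for large $n$. Set
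$$F(x)=\tfrac12(1-x)\big(P(x)/C_0\big)^\ell.$$
Then $\|F\|\le1$, and $|F(x)|\le(1-x)/n$ on the interval, which implies (10). Lemma 11 with $q_1=1/2$ bounds the risk below by $cC_0^{-2\ell}$ along the subsequence. ∎

*Proof of Corollary 1.* Whenever $q\ge1/2$, we have $\log\Psi=2\lambda+O(\lambda^2/d)$. Under (a), this gives $(1+\lambda)^{1/2}\Psi\le C_\eta\sqrt d$, and the claim follows from Theorem 1(i) and Lemma 5. Under (b), it gives $\Psi=n^{2\beta+o(1)}$. Under (c), $\Psi=n^{d/d_*}$ exactly. Theorem 1 then proves (b) and (c). ∎

*Proof of Proposition 1.* Suppose arrow $(j,i)$ has $m_{ij}\ge1$ events. Given $x_i$, the variables $y^i_j$ are independent with means $x_i^{m_{ij}}$. Every nonconstant monomial still has conditional mean equal to a positive integer power of $x_i$. Since (3) covers all powers, (6) holds, and the rest of the proof of Lemma 4 is unchanged. This proves (a). Part (b) follows from the disclosure clause of Lemma 11. ∎

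## References

[S] Manuscript on minimax precision for the total treatment effect under additive interference and sampled network information. Title and authors were not given in the copy used.

[PC] Graph misspecification in network interference: robustness of the PC balancing estimator. arXiv:2612.17582, 2026.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association* 89.

Cortez, M., Eichhorn, M. and Yu, C. L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. *NeurIPS*.

Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference* 11.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.

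Goodman, L. A. (1949). On the estimation of the number of classes in a population. *Annals of Mathematical Statistics* 20.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Kandiros, V., Pipis, C., Daskalakis, C. and Harshaw, C. (2024). The conflict graph design: estimating causal effects under arbitrary neighborhood interference. Preprint.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Li, W., Sussman, D. L. and Kolaczyk, E. D. (2021). Causal inference under network interference with noise. arXiv:2105.04518.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Shankar, S. et al. (2024). A/B testing under interference with partial network information. arXiv:2404.10547.

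Špalek, R. (2008). A dual polynomial for OR. Preprint.

Weinstein, B. and Nevo, D. (2023). Causal inference with misspecified network interference structure. arXiv:2302.11322.
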